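# THE EXACT STEP SIZE BOUND OF A VISCOSITY ITERATION FOR PRODUCTS OF AVERAGED OPERATORS AND A COCOERCIVE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity iteration of Li and Yang finds a fixed point of a nonexpansive operator $T$ that solves a $c$-cocoercive variational inequality on a set $C$, using step sizes below $2c$. We determine how far its Mann averaging allows the step size to be raised when $T$ is a product of averaged operators. Give each $\theta$-averaged factor of $TP_C$ the weight $\theta/(1-\theta)$. Let $\Gamma$ be the total weight of the factors assumed to be gradients, such as projections, and $\Theta$ that of the others. Let $\gamma>0$ be a lower bound for the Mann parameters, and put $\Lambda=\Theta+\max\{\Gamma,1/\gamma\}$. If a common solution exists and the usual control conditions hold, the iteration converges strongly whenever the step sizes have a limit in $(0,2c\Lambda/(\Lambda-1))$. For every pattern of factors, no larger interval works for all data. The known composition rules give the same formula with a sum in place of the maximum.

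**Keywords.** Averaged operator; Cocoercive operator; Step size; Strong convergence; Variational inequality.

## 1. Introduction-Preliminaries

Equilibrium models in networks, economics and signal recovery lead to variational inequalities, and further requirements on a solution are often expressed by a fixed point equation; see, e.g., [4]. Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the projection onto $C$, and $Fix(T)$ is the fixed point set of $T$. An operator $A:C\to H$ is *$c$-cocoercive*, where $c>0$, if
$$\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
We write $Sol(A,C)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. It equals $Fix(P_C(Id-rA))$ for every $r>0$.

For $\theta\in(0,1)$, an operator is *$\theta$-averaged* if it has the form $(1-\theta)Id+\theta R$ with $R$ nonexpansive. Equivalently, it has the form
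$$(1-2\theta)Id+2\theta J$$
with $J$ firmly nonexpansive. We say that it is of *gradient type* if $J=\operatorname{prox}_g=(Id+\partial g)^{-1}$ for a proper, convex and lower semicontinuous function $g$. By a theorem of Moreau [13], these are exactly the averaged operators on $H$ that are gradients. Projections, relaxed projections, proximity operators and averaged gradient steps for convex functions are examples.

Mann's iteration $x_{n+1}=\gamma_nx_n+(1-\gamma_n)Tx_n$ need not converge in norm [7]. Halpern [9] obtained norm convergence by means of an anchor, and Moudafi [14] replaced the anchor by a contraction $f$. For a nonexpansive $T:C\to C$, Li and Yang [12] combined these devices with a projection step and a bounded error sequence:
$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ z_n=P_C(Id-r_nA)w_n,\\ y_n=(1-\beta_n)Tz_n+\beta_nErr_n,\\ x_{n+1}=\gamma_nx_n+(1-\gamma_n)y_n.\end{cases}\tag{1.1}$$
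They proved strong convergence to a point of $\Omega=Fix(T)\cap Sol(A,C)$. Their hypotheses keep $\gamma_n$ above some $\gamma>0$ and make $r_n$ converge to a limit in $(0,2c)$.

These two restrictions are imposed separately, although the last line of (1.1) damps the step taken in the second line. This suggests the following question.

*How large a step size does the averaging in (1.1) permit, and how much of the gain is lost to the operators $P_C$ and $T$ that stand between the step and the averaging?*

We answer it for products of averaged operators. A *pattern* consists of an integer $N\ge1$, numbers $\theta_1=\frac12$ and $\theta_2,\dots,\theta_N\in(0,1)$, and a set $\mathcal G\subset\{1,\dots,N\}$ containing $1$. Operators $T_1,\dots,T_N:H\to H$ *follow the pattern* if each $T_j$ is $\theta_j$-averaged, and is of gradient type when $j\in\mathcal G$. In (1.1) we take $T_1=P_C$ and $T=T_N\cdots T_2$, with $T=Id$ if $N=1$. For $\gamma\in(0,1)$, put
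$$\tau_j=\frac{\theta_j}{1-\theta_j},\qquad\Gamma=\sum_{j\in\mathcal G}\tau_j,\qquad\Theta=\sum_{j\notin\mathcal G}\tau_j,$$
$$\Lambda=\Theta+\max\Big\{\Gamma,\frac1\gamma\Big\},\qquad r^*=\frac{2c\Lambda}{\Lambda-1}.\tag{1.2}$$
Under the control conditions of Theorem 2.1, we show that $r_n\to r>0$ guarantees strong convergence for all such data with $\Omega\ne\emptyset$ if and only if $r<r^*$. In particular, the order of the factors is irrelevant, and the gradient factors cost nothing as long as their total weight is at most $1/\gamma$.

The closest earlier results are the composition rules for averaged operators [5, 15] and their conical extensions by Bartz, Dao and Phan [3] and by Giselsson and Moursi [8]. They show that $\gamma Id+(1-\gamma)TP_C(Id-rA)$ is averaged when
$$r<r^\circ=\frac{2c\Lambda^\circ}{\Lambda^\circ-1},\qquad\Lambda^\circ=\Theta+\Gamma+\frac1\gamma.$$
For $T=Id$ this is the extended range of the forward-backward method [2, 3], which stays below $4c$. Three cases are compared below.

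| $T$ | known bound $r^\circ$ | exact bound $r^*$ |
|---|---|---|
| identity | $2c(1+\gamma)$ | $2c/(1-\gamma)$ |
| a projection | $2c(1+2\gamma)/(1+\gamma)$ | $\min\{2c/(1-\gamma),\,4c\}$ |
| firmly nonexpansive | $2c(1+2\gamma)/(1+\gamma)$ | $2c(1+\gamma)$ |

When $T=Id$ and $A$ is itself a gradient, the condition $(1-\gamma)r<2c$ is known for the method without viscosity; see Salzo [16]. That analysis uses an objective function, which a general cocoercive operator does not have. Abbas and Attouch [1, Remark 4.3] asked whether the continuous forward-backward dynamics for a subdifferential and a general cocoercive operator converges for every step size. Corollary 2.2 gives a positive answer.

Beyond $r^\circ$, a step can increase the distance to the solution (Remark 2.1), so we add a correction to the squared distance. The use of subgradient inequalities at consecutive iterates to produce telescoping terms goes back to the multipliers of Zames and Falb [18]; see [11] for their use in optimization. Fukushima's gap function [6] is an earlier merit function for relaxed projection steps. The new point here is a system of weights that lets each gradient factor absorb a share of the cost of the averaging.

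We need three known tools.

**Lemma 1.1.** [4] *Let $R:C\to H$ be nonexpansive. Then $Fix(R)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Rx_n\to u$, then $x-Rx=u$.*

**Lemma 1.2.** [17] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_nR_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup R_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $s_n\to0$.*

**Lemma 1.3.** (Opial's lemma; see [1, 4].) *Let $\emptyset\neq F\subset H$. Suppose that $\lim\|x_n-p\|$ exists for each $p\in F$ and that all weak sequential cluster points of $\{x_n\}$ lie in $F$. Then $\{x_n\}$ converges weakly to a point of $F$. The same holds for a curve $x(t)$ as $t\to\infty$.*

The next two lemmas use the following notation. Let $T_j=(1-2\theta_j)Id+2\theta_jJ_j$, $1\le j\le N$, follow a pattern. Let $A:C\to H$ be $c$-cocoercive and let $r>0$. Suppose that
$$S=T_N\cdots T_1(Id-rA)$$
maps $C$ into $C$, and fix $p\in Fix(S)$. Put $\sigma=1-2c/r$, so that
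$$r<r^*\iff\sigma\Lambda<1.$$
For $x\in C$, let $u_0(x)=x-rAx$, $u_j(x)=T_ju_{j-1}(x)$ and $v_j(x)=u_j(x)-u_j(p)$. Define $d_0(x)=r(Ax-Ap)$ and, for $j\ge1$,
$$d_j(x)=v_{j-1}(x)-v_j(x),\qquad h_j(x)=J_ju_{j-1}(x)-J_ju_{j-1}(p).$$
Finally, put
$$D(x)=\Big(\sum_{j=0}^N\|d_j(x)\|^2\Big)^{1/2},\qquad Q(x)=\sum_{j=1}^N\frac{\|d_j(x)\|^2}{\tau_j}-\sigma\|d_0(x)\|^2.$$
The maps $v_j,d_j,h_j,D$ are Lipschitz continuous and vanish at $p$. Omitting the argument $x$, we have
$$v_0=x-p-d_0,\qquad v_N=Sx-p,\qquad x-Sx=\sum_{j=0}^Nd_j,$$
and
$$v_{j-1}=h_j+\frac{1+\tau_j}{2\tau_j}d_j,\qquad v_j=h_j+\frac{1-\tau_j}{2\tau_j}d_j,\qquad j\ge1.\tag{1.3}$$
Cocoercivity of $A$ and firm nonexpansiveness of $J_j$ give, for $x,y\in C$,
$$\|v_0(y)-v_0(x)\|^2\le\|y-x\|^2+\sigma\|d_0(y)-d_0(x)\|^2,\tag{1.4}$$
$$\langle d_j(y)-d_j(x),h_j(y)-h_j(x)\rangle\ge0,\qquad j\ge1.\tag{1.5}$$

**Lemma 1.4.** (a) *For every $x\in C$, $\|Sx-p\|^2\le\|x-p\|^2-Q(x)$.*

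(b) *If $x_n\in C$, $x_n\rightharpoonup q$ and $D(x_n)\to0$, then $u_j(q)=u_j(p)+q-p$ for $0\le j\le N$. In particular, $Sq=q$.*

*Proof.* By (1.3),
$$\|v_{j-1}\|^2-\|v_j\|^2=\frac{\|d_j\|^2}{\tau_j}+2\langle d_j,h_j\rangle.\tag{1.6}$$
Summing over $j$ and using (1.4) and (1.5) with $y=p$, we obtain (a).

In (b), $v_j(x_n)\rightharpoonup q-p$ for each $j$, and $Ax_n\to Ap$. Lemma 1.1, applied to $Id-cA$, gives $Aq=Ap$, which is the claim for $j=0$. If the claim holds for $j-1$, then $u_{j-1}(x_n)\rightharpoonup u_{j-1}(q)$, while
$$(Id-T_j)u_{j-1}(x_n)\to u_{j-1}(p)-u_j(p).$$
Lemma 1.1, applied to $T_j$, now gives the claim for $j$. □

The following estimate is the core of the paper.

**Lemma 1.5.** *Let $\gamma\in(0,1)$ and $0<r<r^*$. There exist constants $\mu,L>0$ and a function $V:C\to\mathbb R$ with $V(p)=0$ such that, with $E(x)=\|x-p\|^2+V(x)$, the following hold for all $x,y\in C$.*

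(a) $|V(y)-V(x)|\le L\|y-x\|\,(D(x)+D(y))$.

(b) $\mu\|x-p\|^2\le E(x)\le L\|x-p\|^2$.

(c) *If $\omega\in[\gamma,1)$ and $x^+=\omega x+(1-\omega)Sx$, then*
$$V(x^+)-V(x)\le(1-\omega)\big[Q(x)+\omega\|x-Sx\|^2-\mu D(x)^2\big],\tag{1.7}$$
$$E(x^+)\le E(x)-(1-\omega)\mu D(x)^2.\tag{1.8}$$

*Proof. Step 1: the weights.* Let $\nu=\min\{\gamma,1/\Gamma\}$, so that $\Lambda=\Theta+1/\nu$. Put $\nu_j=\nu$ for $j\in\mathcal G$ and $\nu_j=0$ otherwise. Define $b_0=1$ and
$$b_j=b_{j-1}-\nu_j\tau_j,\qquad a_j=b_j+\tfrac12\nu_j(1+\tau_j)=b_{j-1}+\tfrac12\nu_j(1-\tau_j).$$
The numbers $b_j$ are nonincreasing, with $b_1=1-\nu$ and $b_N=1-\nu\Gamma\ge0$. We claim that
$$0\le a_j\le1,\qquad a_j(1-a_j)\ge\tfrac14\omega\nu_j(1-\tau_j^2),\quad\forall\omega\in[0,1].\tag{1.9}$$
For $j=1$ this holds because $a_1=\tau_1=1$. For $j\notin\mathcal G$ it holds because $a_j=b_j$ and $\nu_j=0$. For $j\in\mathcal G$ with $j\ge2$, the bounds $b_j\ge0$ and $b_{j-1}\le1-\nu$ show that both $a_j$ and $1-a_j$ are at least $\nu/2$. One of them is at least $1/2$, so their product is at least $\nu/4$. This proves (1.9).

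*Step 2: the function $V$.* Let $j\in\mathcal G$ and $J_j=\operatorname{prox}_{g_j}$. For each $u\in H$, the vector $u-T_ju$ is a subgradient of $2\theta_jg_j$ at $J_ju$. Hence the function
$$B_j(x)=2\theta_j\big[g_j(J_ju_{j-1}(x))-g_j(J_ju_{j-1}(p))\big]-\langle u_{j-1}(p)-u_j(p),h_j(x)\rangle$$
satisfies $B_j(p)=0$ and
$$\langle d_j(x),h_j(y)-h_j(x)\rangle\le B_j(y)-B_j(x)\le\langle d_j(y),h_j(y)-h_j(x)\rangle.\tag{1.10}$$
For $j\notin\mathcal G$, put $B_j=0$. Choose $\kappa$ with $\max\{0,\sigma\Lambda\}<\kappa<1$, and define
$$W_j=\frac{a_j}{\tau_j}\|d_j\|^2+2\nu_jB_j,\qquad V=\kappa\Big(\frac{\|d_0\|^2}{\Lambda}-\sum_{j=1}^NW_j\Big).$$
Part (a) follows from (1.10) and the Lipschitz continuity of $d_j$ and $h_j$. Taking $y=p$ in (a) gives the upper bound in (b), after enlarging $L$.

For $j\in\mathcal G$, (1.10) gives $0\le B_j\le\langle d_j,h_j\rangle$. By (1.5), (1.6) and (1.9), we therefore have $W_j\le\|v_{j-1}\|^2-\|v_j\|^2$ for all $j$. Thus
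$$\sum_{j=1}^NW_j\le\|v_0\|^2\le\|x-p\|^2+\frac{\|d_0\|^2}{\Lambda},$$
and $E(x)\ge(1-\kappa)\|x-p\|^2$. So (b) holds with
$$\mu=\min\Big\{1-\kappa,\ \frac\kappa\Lambda-\sigma,\ \frac{1-\kappa}{\tau_1},\dots,\frac{1-\kappa}{\tau_N}\Big\}>0.$$

*Step 3: an inequality for one factor.* Put $\lambda=1-\omega$, and write $\delta F=(F(x^+)-F(x))/\lambda$ for any map $F$ on $C$. Set
$$m_j=d_j+b_{j-1}\delta v_{j-1}-b_j\delta v_j,\qquad Y_j=b_{j-1}\|\delta v_{j-1}\|^2-b_j\|\delta v_j\|^2.$$
Substituting (1.3) and the two expressions for $a_j$, we find
$$m_j=d_j+a_j\delta d_j+\nu_j\tau_j\delta h_j,$$
$$Y_j=\nu_j\tau_j\|\delta h_j\|^2+2a_j\langle\delta d_j,\delta h_j\rangle+\frac1{\tau_j}\Big(a_j-\frac{\nu_j(1-\tau_j^2)}4\Big)\|\delta d_j\|^2.$$
The left inequality in (1.10) gives
$$\delta W_j\ge\frac{a_j}{\tau_j}\big(2\langle d_j,\delta d_j\rangle+\lambda\|\delta d_j\|^2\big)+2\nu_j\langle d_j,\delta h_j\rangle.$$
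Expanding $\|m_j\|^2$ and using $\lambda+\omega=1$, we obtain
$$\begin{aligned}\frac{\|d_j\|^2}{\tau_j}+\delta W_j+\omega Y_j-\frac{\|m_j\|^2}{\tau_j}\ge{}&(\omega-\nu_j)\big(\nu_j\tau_j\|\delta h_j\|^2+2a_j\langle\delta d_j,\delta h_j\rangle\big)\\&+\frac1{\tau_j}\Big(a_j(1-a_j)-\frac{\omega\nu_j(1-\tau_j^2)}4\Big)\|\delta d_j\|^2.\end{aligned}$$
The right side is nonnegative by (1.5), (1.9) and $\omega\ge\nu$. Since the $Y_j$ telescope,
$$\sum_{j=1}^N\frac{\|m_j\|^2}{\tau_j}+\omega b_N\|\delta v_N\|^2\le\sum_{j=1}^N\Big(\frac{\|d_j\|^2}{\tau_j}+\delta W_j\Big)+\omega\|\delta v_0\|^2.\tag{1.11}$$

*Step 4: the forward step.* We have $\delta v_0=Sx-x-\delta d_0$, and hence
$$\sum_{j=1}^Nm_j+b_N\delta v_N=v_0-v_N+\delta v_0=-(d_0+\delta d_0).$$
Moreover,
$$\sum_{j=1}^N\tau_j+\frac{b_N}\omega\le\Theta+\Gamma+\frac{1-\nu\Gamma}\nu=\Lambda.$$
By the Cauchy–Schwarz inequality, the left side of (1.11) is at least
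$$\frac1\Lambda\|d_0+\delta d_0\|^2=\frac1\Lambda\Big(\|d_0\|^2+\delta\big(\|d_0\|^2\big)+\omega\|\delta d_0\|^2\Big).$$
On the right side, (1.4) and $\sigma<1/\Lambda$ give
$$\|\delta v_0\|^2\le\|x-Sx\|^2+\frac{\|\delta d_0\|^2}{\Lambda}.$$
The terms in $\|\delta d_0\|^2$ cancel, leaving
$$\delta V\le\kappa\Big(\sum_{j=1}^N\frac{\|d_j\|^2}{\tau_j}-\frac{\|d_0\|^2}\Lambda+\omega\|x-Sx\|^2\Big)\le Q+\omega\|x-Sx\|^2-\mu D^2.$$
This is (1.7). Finally, Lemma 1.4(a) gives
$$\begin{aligned}\|x^+-p\|^2&=\omega\|x-p\|^2+\lambda\|Sx-p\|^2-\omega\lambda\|x-Sx\|^2\\&\le\|x-p\|^2-\lambda\big[Q+\omega\|x-Sx\|^2\big].\end{aligned}$$
Adding this to (1.7) yields (1.8). □

## 2. Main Results

**Theorem 2.1.** *Let $A:C\to H$ be $c$-cocoercive, and let $f:C\to C$ be a contraction with constant $\xi<1$. Let $T_1=P_C,T_2,\dots,T_N$ follow a pattern. Suppose that $T=T_N\cdots T_2$ maps $C$ into $C$ and that $\Omega=Fix(T)\cap Sol(A,C)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.1) from $x_0\in C$, with $\{Err_n\}$ bounded in $C$. Assume that*

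(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\beta_n\in[0,1)$ and $\sum\beta_n<\infty$;*

(iii) *$0<\gamma\le\gamma_n\le\gamma'<1$;*

(iv) *$r_n>0$ and $r_n\to r\in(0,r^*)$, where $r^*$ is given by (1.2).*

*Then $\{x_n\}$ converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega f(p)$.*

*Proof.* By Lemma 1.1, $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $p$. We use the notation of Section 1 for this $p$ and the limit step size $r$. The objects built from $r_n$ in place of $r$ are denoted by $S_n,\sigma_n,Q_n,u_j^n,v_j^n,d_j^n$. The letter $M$ stands for constants independent of $n$, which may change from line to line. Put
$$\lambda_n=1-\gamma_n,\quad X_n=\|x_n-p\|,\quad D_n=D(x_n),\quad E_n=E(x_n),$$
$$\eta_n=|1-r_n/r|,\qquad\varepsilon_n=\eta_nD_n+(\alpha_n+\beta_n)(1+X_n).$$

We first compare $x_{n+1}$ with $x_n^+=\gamma_nx_n+\lambda_nSx_n$. If $z=P_C(x-rAx)$, then also $z=P_C\big(z+\frac{r_n}r(x-rAx-z)\big)$. Since $u_1^n(p)=u_1(p)=p$, it follows that
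$$\|v_1^n(x)-v_1(x)\|\le\eta_n\|x-z\|=\eta_n\|d_0(x)+d_1(x)\|.$$
The same bound holds for $\|v_j^n(x)-v_j(x)\|$, $j\ge2$, because the $T_j$ are nonexpansive. Also, $\|v_0^n(x)-v_0(x)\|=\eta_n\|d_0(x)\|$. The maps $S_n$ and $d_j^n$ are Lipschitz continuous uniformly in $n$, and
$$\|w_n-x_n\|\le M\alpha_n(1+X_n),\qquad\|y_n-S_nw_n\|\le M\beta_n(1+X_n).$$
Consequently,
$$\|y_n-Sx_n\|+\|x_{n+1}-x_n^+\|+\sum_{j=0}^N\|d_j^n(w_n)-d_j(x_n)\|\le M\varepsilon_n.$$
We also have $|\sigma_n-\sigma|\le M\eta_n$ and $\|x_n-Sx_n\|\le MD_n$. As $D$ is Lipschitz continuous, $D(x_n^+)+D(x_{n+1})\le M(D_n+\varepsilon_n)$. Together with Lemma 1.5(a), these estimates give
$$\begin{aligned}|Q_n(w_n)-Q(x_n)|&+\big|\|x_n-y_n\|^2-\|x_n-Sx_n\|^2\big|\\&+|V(x_{n+1})-V(x_n^+)|\le M\varepsilon_n(D_n+\varepsilon_n).\end{aligned}\tag{2.1}$$

Next we estimate the distance to $p$. By convexity and Lemma 1.4(a),
$$\|y_n-p\|^2\le\|S_nw_n-p\|^2+M\beta_n\le\|w_n-p\|^2-Q_n(w_n)+M\beta_n.$$
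Put $I_n=\langle f(p)-p,x_n-p\rangle$. Since $f$ is a contraction,
$$\|w_n-p\|^2\le X_n^2-2\alpha_n(1-\xi)X_n^2+2\alpha_nI_n+M\varepsilon_n^2.$$
Insert these bounds into the identity
$$X_{n+1}^2=\gamma_nX_n^2+\lambda_n\|y_n-p\|^2-\gamma_n\lambda_n\|x_n-y_n\|^2,$$
add (1.7) with $x=x_n$ and $\omega=\gamma_n$, and apply (2.1). The result is
$$\begin{aligned}E_{n+1}\le{}&E_n-\lambda_n\mu D_n^2-2\lambda_n\alpha_n(1-\xi)X_n^2+2\lambda_n\alpha_nI_n\\&+M\beta_n+M\varepsilon_n(D_n+\varepsilon_n).\end{aligned}$$
Let $\mu'=(1-\gamma')\mu/2$. Since $\eta_n\to0$, Young's inequality bounds the last term, for large $n$, by
$$\mu'D_n^2+M(\alpha_n^2+\beta_n)(1+X_n^2).$$
Put $\chi=(1-\gamma')(1-\xi)/L$. Using $\alpha_n\to0$ and Lemma 1.5(b), we conclude that, for all large $n$,
$$E_{n+1}\le(1-\chi\alpha_n)E_n+\alpha_nR_n+M\beta_n(1+E_n),\tag{2.2}$$
where
$$R_n=2\lambda_nI_n+M\alpha_n-\mu'\frac{D_n^2}{\alpha_n}.$$

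We now show that $\{x_n\}$ is bounded. We have $R_n\le M(1+\sqrt{E_n})\le\frac\chi2(E_n+K)$ for some constant $K>0$. Thus (2.2) implies, for large $n$,
$$1+\max\{E_{n+1},K\}\le(1+M\beta_n)\big(1+\max\{E_n,K\}\big).$$
By (ii), $\{E_n\}$ is bounded, and hence so is $\{x_n\}$.

It remains to check that $\limsup R_n\le0$. Otherwise $R_n\ge\epsilon>0$ along a subsequence, and we may assume that $x_n\rightharpoonup q$ along it. On this subsequence, $D_n^2\le M\alpha_n\to0$. By Lemma 1.4(b) and $u_1(p)=p$, we get $P_C(q-rAq)=q$ and $Sq=q$. Hence $q\in\Omega$, and along the subsequence
$$I_n\to\langle f(p)-p,q-p\rangle\le0.$$
This contradicts $R_n\ge\epsilon$.

Lemma 1.2, applied to (2.2), gives $E_n\to0$. By Lemma 1.5(b), $x_n\to p$. □

The next theorem shows that $r^*$ is exact for each pattern and each $\gamma$. The use of plane rotations in its first case follows the tightness argument of [10].

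**Theorem 2.2.** *Fix a pattern, $c>0$, $\gamma\in(0,1)$, and sequences satisfying* (i) *and* (ii)*. In (1.1), take $\gamma_n\equiv\gamma$, $f\equiv0$ and $Err_n\equiv0$.*

(a) *If $r_n\equiv r>r^*$, then there are data $C,A,T_j,x_0$ as in Theorem 2.1, with $H=\mathbb R^2$ and $\Omega=\{0\}$, such that $\|x_n\|\to\infty$.*

(b) *There are such data with $H=\ell^2$, and a nonincreasing sequence $r_n\to r^*$, such that $\{x_n\}$ is unbounded.*

*Proof.* (a) Identify $\mathbb R^2$ with $\mathbb C$, and put $\rho=r/(2c)$. Then $\sigma=1-1/\rho$ and $\sigma\Lambda>1$. For fixed $\theta>0$ and $\phi\to0$,
$$\log(1-\theta+\theta e^{i\phi})=i\theta\phi-\tfrac12\theta(1-\theta)\phi^2+O(\phi^3).$$
Let $s>0$ be small. For $j\ge1$, put $\phi_j=s/(1-\theta_j)$ and $\zeta_j=1-\theta_j+\theta_je^{i\phi_j}$. We shall choose $\phi_0=-\Lambda s/\rho+O(s^3)$ and set
$$Ax=\frac{1-e^{i\phi_0}}{2c}\,x.$$
This operator is $c$-cocoercive and strongly monotone, and $Id-rA$ is multiplication by $\zeta_0=1-\rho+\rho e^{i\phi_0}$. We have
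$$\begin{aligned}\log\zeta_0&=-i\Lambda s+\tfrac12\sigma\Lambda^2s^2+O(s^3),\\ \log\zeta_j&=\tau_j\big(is-\tfrac12s^2\big)+O(s^3),\qquad j\ge1.\end{aligned}\tag{2.3}$$

*Case 1: $\Gamma\le1/\gamma$.* Take $C=\mathbb C$ and $\phi_0=-\Lambda s/\rho$. Let $T_j=Id$ for $j\in\mathcal G$, and $T_jx=\zeta_jx$ otherwise. Then $Sx=\zeta x$, where
$$\log\zeta=-\frac{is}\gamma+\frac12(\sigma\Lambda^2-\Theta)s^2+O(s^3).$$
Therefore, for small $s$,
$$\begin{aligned}|\gamma+(1-\gamma)\zeta|^2&=\gamma+(1-\gamma)|\zeta|^2-\gamma(1-\gamma)|1-\zeta|^2\\&=1+(1-\gamma)\Lambda(\sigma\Lambda-1)s^2+O(s^3)>1.\end{aligned}\tag{2.4}$$

*Case 2: $\Gamma>1/\gamma$.* Now $\Lambda=\sum_{j=1}^N\tau_j$. Define $\psi_N=0$ and $\psi_{j-1}=\psi_j-\arg\zeta_j$, so that $\psi_0=-\Lambda s+O(s^3)$. By the inverse function theorem, we can choose $\phi_0=-\Lambda s/\rho+O(s^3)$ with $\arg\zeta_0=\psi_0$. Consider the sectors and operators
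$$K_j=\{\varrho e^{i\psi}:\varrho\ge0,\ \psi_{j-1}+\phi_j/2\le\psi\le\pi/4\},$$
$$T_j=(1-\theta_j)Id+\theta_j(2P_{K_j}-Id).$$
Take $C=K_1$. Then $T_1=P_C$. The lower edge of $C$ has argument $\psi_0+s=\psi_1\le0$, so $C$ contains the positive real axis.

Each $T_j$ maps $C$ into $C$. Indeed, it fixes the points of $K_j$. On $C\setminus K_j$, the map $2P_{K_j}-Id$ is the reflection in the lower edge of $K_j$. This reflection increases the argument and leaves it of order $s$, so its values there lie in the convex set $C$.

On the ray of argument $\psi_{j-1}$, the operator $T_j$ acts as multiplication by $\zeta_j$. Hence $Sx=\zeta x$ for $x>0$, where $\zeta=\zeta_0\zeta_1\cdots\zeta_N$ is a positive real number. By (2.3),
$$\log\zeta=\tfrac12\Lambda(\sigma\Lambda-1)s^2+O(s^3)>0.$$

In both cases $\Omega=\{0\}$, and the iteration started at $x_0=1$ reads
$$x_{n+1}=\big[\gamma+(1-\gamma)(1-\alpha_n)(1-\beta_n)\zeta\big]x_n.$$
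For small $s$, these multipliers have positive real part and tend to a number of modulus greater than $1$. Thus $|x_n|\to\infty$.

(b) For $k\ge1$, construct the example of (a) for the step size $r^*+1/k$. If its parameter $s$ is small enough, then every step size $r'\in[r^*+1/k,r^*+1]$ keeps the iterates of this example nonzero, and positive in Case 2. In Case 1, the reason is that the corresponding $\zeta$ is close to $1$. In Case 2, for $x>0$ the argument of $(Id-r'A)x$ is at most $\psi_0$ and is of order $s$. So $P_C$ sends this point to a nonzero point of the lower edge of $C$, which $T$ sends to the positive real axis.

Take the Hilbert direct sum of these examples, with $x_0=(2^{-k})_{k\ge1}$. Its operators follow the same pattern, and $\Omega=\{0\}$. For $k=1,2,\dots$ in turn, use $r_n=r^*+1/k$ for at least one step, and keep using it until the $k$th component of the iterate has modulus greater than $k$. By the proof of (a), each stage is finite. Hence $r_n$ decreases to $r^*$ and $\{x_n\}$ is unbounded. □

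**Remark 2.1.** For every pattern and every $r>r^\circ$, the operator $\gamma Id+(1-\gamma)S$ can fail to be quasi-nonexpansive. To see this, repeat the construction of Case 2 with $\psi_N=-s/\gamma$ and with $\Lambda^\circ$ in place of $\Lambda$. As in (2.4),
$$|\gamma+(1-\gamma)S(1)|^2=1+(1-\gamma)\Lambda^\circ(\sigma\Lambda^\circ-1)s^2+O(s^3)>1.$$
Thus the range $r^\circ<r<r^*$ cannot be reached by improving averagedness constants.

**Remark 2.2.** Since $r^*\to2c$ as $\Theta\to\infty$, Theorem 2.2 also shows that the bound $2c$ of [12] cannot be raised for the class of all nonexpansive $T$, whatever $\gamma$ is. In part (b), the step sizes approach $r^*$ from above. We make no claim about the constant choice $r_n\equiv r^*$.

Without the viscosity term, Lemma 1.5 gives weak convergence. In the next theorem, $T_1$ may be any proximity operator, and the factors need not have a common fixed point.

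**Theorem 2.3.** *Let $A:H\to H$ be $c$-cocoercive, let $T_1,\dots,T_N$ follow a pattern, and let $r>0$. Suppose that $S=T_N\cdots T_1(Id-rA)$ has a fixed point.*

(a) *Let $0<\gamma\le\gamma_n\le\gamma'<1$ and $r<r^*$. Then every sequence with $x_{n+1}=\gamma_nx_n+(1-\gamma_n)Sx_n$ converges weakly to a point of $Fix(S)$, and $\sum\|x_n-Sx_n\|^2<\infty$.*

(b) *If $(1-2c/r)(\Theta+\Gamma)<1$, then every solution of $x'(t)=Sx(t)-x(t)$ converges weakly to a point of $Fix(S)$ as $t\to\infty$.*

*Proof.* Take $C=H$ and any $p\in Fix(S)$.

(a) By (1.8) and Lemma 1.5(b), the sequence $E(x_n)$ converges, $\{x_n\}$ is bounded, and $\sum D(x_n)^2<\infty$. This gives the summability assertion. By Lemma 1.5(a),
$$|V(x_n)|\le L\|x_n-p\|D(x_n)\to0,$$
so $\lim\|x_n-p\|$ exists. Weak convergence follows from Lemmas 1.4(b) and 1.3.

(b) Since $\Gamma\ge1$, we have $\Lambda\to\Theta+\Gamma$ as $\gamma\uparrow1$. Fix $\gamma$ with $\sigma\Lambda<1$. The solution exists for all $t\ge0$, because $S$ is Lipschitz continuous. The function $E$ is Lipschitz continuous on bounded sets, and
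$$x(t+\lambda)=(1-\lambda)x(t)+\lambda Sx(t)+o(\lambda).$$
Apply (1.8) with $\omega=1-\lambda$ and let $\lambda\downarrow0$. For almost every $t$, this gives
$$\frac d{dt}E(x(t))\le-\mu D(x(t))^2.$$
Hence $E(x(t))$ converges, the trajectory is bounded, and $D(x(\cdot))$ is square integrable. As $x'$ is bounded, $D(x(\cdot))$ is also Lipschitz continuous, so $D(x(t))\to0$. We conclude as in (a). □

Two special cases are worth recording. The first follows from Theorems 2.1 and 2.2 with $\Theta=0$ and $\Gamma=k+1$. For this pattern, all the factors in the examples of Theorem 2.2 are projections.

**Corollary 2.1.** *Let $T=P_{C_k}\cdots P_{C_1}$, where $C_1,\dots,C_k$ are nonempty closed convex subsets of $C$, with $T=Id$ if $k=0$. Let $A$, $f$ and $\{Err_n\}$ be as in Theorem 2.1. Assume that $\Omega\ne\emptyset$, that* (i)–(iii) *hold, and that the positive step sizes $r_n$ converge to $r>0$. If*
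$$(1-\gamma)r<2c\qquad\text{and}\qquad kr<2c(k+1),$$
*then (1.1) converges strongly to the point $p=P_\Omega f(p)$. If either inequality fails, then (1.1) is unbounded for some such data and parameters.*

The second is Theorem 2.3 with $N=1$. Its last assertion answers the question in [1, Remark 4.3].

**Corollary 2.2.** *Let $g$ be proper, convex and lower semicontinuous on $H$, let $A:H\to H$ be $c$-cocoercive, and suppose that $\partial g+A$ has a zero. If $\lambda\in(0,1)$, $r>0$ and $\lambda r<2c$, then the iteration*
$$x_{n+1}=(1-\lambda)x_n+\lambda\operatorname{prox}_{rg}(x_n-rAx_n)$$
*converges weakly to a zero of $\partial g+A$. For every $r>0$, each solution of*
$$x'(t)+x(t)=\operatorname{prox}_{rg}\big(x(t)-rAx(t)\big)$$
*converges weakly to a zero of $\partial g+A$.*
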